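\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage[british]{babel}
\usepackage{amsmath,amssymb}

\newcommand{\lfp}{\mathit{lfp}}
\newcommand{\gfp}{\mathit{gfp}}
\newcommand{\Lit}{\Pi^{\pm}}
\newcommand{\Int}{\mathcal{I}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Tst}{\mathcal{T}_P^{\mathit{st}}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\naf}{\mathord{\sim}}
\newcommand{\val}[2]{[\![#1]\!]_{#2}}
\newcommand{\ann}[2]{#1\mathord{:}#2}

\title{A Short Proof of the Reconstruction of Sakama's Well-Founded Semantics via Approximation Fixpoint Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Sakama's Well-Founded Semantics via AFT: A Short Proof}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Extended logic programs combine negation as failure with strong negation.
Kettmann, Strass, Heyninck, and Spaans recently defined one approximator for such programs, crisp or fuzzy.
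They showed that for crisp programs its well-founded fixpoint is Sakama's paraconsistent well-founded model.
Their proof follows two nested fixpoint iterations stage by stage.
In this work, we give a short proof that uses Tarski's theorem and no iteration: Sakama's operator lies above the stable approximator, and agrees with it on the latter's post-fixpoints.
We also revisit their three stable-model reconstructions.
The two fuzzy ones fail as printed, and we prove amended versions.
\end{abstract}

\section{Introduction}

The well-founded semantics of normal logic programs (LPs)~\cite{GRS91} has several equivalent definitions, among them Przymusinski's iterated fixpoint~\cite{Prz89} and Van Gelder's alternating fixpoint~\cite{VG93}.
Sakama~\cite{Sak92} carried the former over to \emph{extended} LPs, which also have strong negation.
His semantics is \emph{paraconsistent}: deriving both $p$ and $\neg p$ does not make everything true.
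The latter definition is a forerunner of the stable approximator of \emph{approximation fixpoint theory} (AFT)~\cite{DMT00}.

Kettmann, Strass, Heyninck, and Spaans (KSHS)~\cite{KSHS26} define an approximator for extended fuzzy LPs and use it to reconstruct four existing semantics.
The first and most demanding of these results, which we call their main theorem, identifies Sakama's model of a crisp program with the well-founded fixpoint of the approximator~\cite[Theorem~1]{KSHS26}.
Both objects are least fixpoints of operators that are themselves defined by fixpoints.
Accordingly, their proof matches two pairs of inner iterations and then a pair of outer iterations, using seven lemmata and four propositions.

In this paper, we prove the same theorem without looking at any iteration.
One lemma writes the stable approximator in Sakama's notation.
It then differs from Sakama's operator only in that the latter adds the facts it was given.
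A second lemma observes that adding these facts can only enlarge the result, and changes nothing if they are derived anyway.
The theorem follows because a least fixpoint is also a least pre-fixpoint.
Tarski's theorem is the only result the proof imports, and the program need not be finite.

Section~\ref{sec:background} fixes notation, and Section~\ref{sec:wf} contains the entire proof.
The remainder is not needed for it.
Sections~\ref{sec:si} and~\ref{sec:fuzzy} cover the three stable-model theorems of KSHS; two of these have counterexamples as printed, so we amend them.
Section~\ref{sec:new} derives two by-products of the main argument, and we close with related work.

\section{Background}
\label{sec:background}

\subsection{Fixpoints}

Tarski's theorem~\cite{Tar55} says that a monotone operator $O$ on a complete lattice has a least fixpoint $\lfp(O)$ and a greatest fixpoint $\gfp(O)$, and that
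\begin{equation}\label{eq:tarski}
  O(x)\leq x \implies \lfp(O)\leq x,
  \qquad
  x\leq O(x) \implies x\leq\gfp(O).
\end{equation}
Such elements $x$ are called \emph{pre-fixpoints} and \emph{post-fixpoints}, respectively.
If $O,O'$ are monotone and $O(x)\leq O'(x)$ for all $x$, then
\begin{equation}\label{eq:compare}
  \lfp(O)\leq\lfp(O') \quad\text{and}\quad \gfp(O)\leq\gfp(O'),
\end{equation}
because $\lfp(O')$ is a pre-fixpoint of $O$ and $\gfp(O)$ is a post-fixpoint of $O'$.

\subsection{Extended Fuzzy Logic Programs and Their Approximator}

We recall the setting of KSHS~\cite{KSHS26}.
Fix a complete lattice $(V,\leq)$ of truth values with bounds $0$ and $1$, and a set $\Pi$ of atoms.
The set of \emph{literals} is $\Lit:=\Pi\cup\{\neg p\mid p\in\Pi\}$.
A \emph{program} $P$ is a set of rules $\ell\gets\B$ with $\ell\in\Lit$.
The \emph{body} $\B$ is built from truth constants, literals, and weakly negated literals $\naf\ell'$, using connectives with monotone truth functions.
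The truth functions $\dot{\naf}$ and $\dot{\neg}$ of the two negations are antimonotone and exchange $0$ and $1$.

An \emph{interpretation} is a function $I\colon\Pi\to V^2$.
We write $I[p]:=I(p)_1$ and $I[\neg p]:=I(p)_2$, so that $I$ amounts to an arbitrary function from $\Lit$ to $V$.
Under the pointwise order $\leq_t$, the interpretations form a complete lattice $\Int$ with operations $\sqcup,\sqcap$ and bounds $\mathbf{0},\mathbf{1}$.
We call $I$ \emph{consistent} iff $I[p]\leq\dot{\neg}I[\neg p]$ for all $p\in\Pi$.
Pairs are ordered by \emph{precision}: $(L,U)\leq_p(L',U')$ iff $L\leq_t L'$ and $U'\leq_t U$.

Let $\val{\B}{L,U}$ be the value of $\B$ when each $\naf\ell$ is read as $\dot{\naf}U[\ell]$ and each other occurrence of a literal $\ell$ as $L[\ell]$.
The \emph{approximator} of KSHS is $\T_P(L,U):=(\T_P(L,U)_1,\T_P(U,L)_1)$, where
\[
  \T_P(L,U)_1[\ell] := \bigvee\{\val{\B}{L,U}\mid \ell\gets\B\in P\}.
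\]
Like every body value, $\T_P(L,U)_1$ is monotone in $L$ and antimonotone in $U$.
Hence the \emph{stable approximator}~\cite{DMT00}
\[
  \Tst(L,U) := \bigl(\lfp(\T_P(\cdot,U)_1),\ \lfp(\T_P(\cdot,L)_1)\bigr)
\]
is well-defined, and it is $\leq_p$-monotone by~\eqref{eq:compare}.
The \emph{well-founded fixpoint} of $\T_P$ is $\lfp(\Tst)$.
A pair $(I,I)$ is a \emph{stable fixpoint} of $\T_P$ iff $I=\lfp(\T_P(\cdot,I)_1)$.

\section{Reconstructions: Extended Crisp Logic Programs}

In this section, $V=\{0,1\}$ and $P$ is an \emph{extended LP}.
This means that every body has the form $\B=\ell_1\land\dots\land\ell_m\land\naf\ell_{m+1}\land\dots\land\naf\ell_n$.
We put $\B^+:=\{\ell_1,\dots,\ell_m\}$ and $\B^-:=\{\ell_{m+1},\dots,\ell_n\}$.
Pairs of sets of literals are ordered by componentwise inclusion, written $\leq$.
With $\overline{X}:=\Lit\setminus X$, define
\[
  \zeta(I):=\{\ell\in\Lit\mid I[\ell]=1\},
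  \qquad
  \zeta_2(L,U):=\bigl(\zeta(L),\overline{\zeta(U)}\bigr).
\]
The map $\zeta$ takes a characteristic function to its set, so it is an order-isomorphism from $(\Int,\leq_t)$ to $(2^{\Lit},\subseteq)$.
As complementation reverses inclusion, $\zeta_2$ is an order-isomorphism from $(\Int^2,\leq_p)$ to $(2^{\Lit}\times2^{\Lit},\leq)$.

\subsection{Sakama's Well-Founded Semantics~\cite{Sak92}}
\label{sec:wf}

Sakama works with pairs $(\sigma,\delta)$ of sets of literals, the \emph{proven} and the \emph{default} facts.
Let
\begin{align*}
  F(\sigma,\delta) &:= \{\ell\in\Lit\mid \exists\,\ell\gets\B\in P:\ \B^+\subseteq\sigma \text{ and } \B^-\subseteq\delta\},\\
  D(\sigma,\delta) &:= \{\ell\in\Lit\mid \forall\,\ell\gets\B\in P:\ \B^+\cap\delta\neq\emptyset \text{ or } \B^-\cap\sigma\neq\emptyset\}.
\end{align*}
Both maps are monotone in both arguments.
In this notation, Sakama's operators, as given by KSHS~\cite[Section~5.1]{KSHS26}, are
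\begin{gather*}
  \Phi_{\sigma,\delta}(\alpha):=F(\sigma\cup\alpha,\delta),
  \qquad
  \Psi_{\sigma,\delta}(\beta):=D(\sigma,\delta\cup\beta),\\
  \Theta_P(\sigma,\delta):=\bigl(\sigma\cup\lfp(\Phi_{\sigma,\delta}),\ \delta\cup\gfp(\Psi_{\sigma,\delta})\bigr),
\end{gather*}
and his \emph{well-founded model} is $\lfp(\Theta_P)$.
Deleting every ``$\sigma\,\cup$'' and ``$\delta\,\cup$'' leaves
\[
  S(\sigma,\delta):=\bigl(\lfp(F(\cdot,\delta)),\ \gfp(D(\sigma,\cdot))\bigr),
\]
which is monotone by~\eqref{eq:compare}.
We first check that this is the stable approximator.

\begin{lemma}\label{lem:translate}
For all $L,U\in\Int$, we have $\zeta_2(\Tst(L,U))=S(\zeta_2(L,U))$.
\end{lemma}
\begin{proof}
Let $(\sigma,\delta)=\zeta_2(L,U)$.
For any $I,J\in\Int$, we have $\val{\B}{I,J}=1$ iff $\B^+\subseteq\zeta(I)$ and $\B^-\cap\zeta(J)=\emptyset$.
Taking $J=U$ and $J=L$ gives
\begin{equation}\label{eq:translate}
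  \zeta(\T_P(I,U)_1)=F(\zeta(I),\delta),
  \qquad
  \overline{\zeta(\T_P(I,L)_1)}=D\bigl(\sigma,\overline{\zeta(I)}\bigr).
\end{equation}
So the isomorphism $\zeta$ takes $\lfp(\T_P(\cdot,U)_1)$ to $\lfp(F(\cdot,\delta))$, and the order-reversing isomorphism $I\mapsto\overline{\zeta(I)}$ takes $\lfp(\T_P(\cdot,L)_1)$ to $\gfp(D(\sigma,\cdot))$.\qed
\end{proof}

Next, we determine the effect of the deleted unions.

\begin{lemma}\label{lem:key}
Every pair $x=(\sigma,\delta)$ satisfies $S(x)\leq\Theta_P(x)$, with equality if $x\leq S(x)$.
\end{lemma}
\begin{proof}
Write $(\sigma',\delta'):=S(x)$, $\alpha:=\lfp(\Phi_{\sigma,\delta})$, and $\beta:=\gfp(\Psi_{\sigma,\delta})$.
Pointwise, $F(\cdot,\delta)$ lies below $\Phi_{\sigma,\delta}$ and $D(\sigma,\cdot)$ lies below $\Psi_{\sigma,\delta}$.
By~\eqref{eq:compare}, we get $\sigma'\subseteq\alpha$ and $\delta'\subseteq\beta$, whence $S(x)\leq\Theta_P(x)$.

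If $x\leq S(x)$, then $\sigma\subseteq\sigma'$ and $\delta\subseteq\delta'\subseteq\beta$, so the unions are absorbed:
\[
  \Phi_{\sigma,\delta}(\sigma')=F(\sigma',\delta)=\sigma',
  \qquad
  D(\sigma,\beta)=\Psi_{\sigma,\delta}(\beta)=\beta.
\]
By~\eqref{eq:tarski}, this yields $\alpha\subseteq\sigma'$ and $\beta\subseteq\delta'$.
Thus $\Theta_P(x)=(\sigma\cup\alpha,\delta\cup\beta)\leq S(x)$.\qed
\end{proof}

The main theorem of KSHS~\cite[Theorem~1]{KSHS26} now follows.

\begin{theorem}\label{thm:main}
Every extended LP $P$, finite or infinite, satisfies
\[
  \zeta_2(\lfp(\Tst))=\lfp(\Theta_P).
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:translate}, the left-hand side is $w:=\lfp(S)$.
Lemma~\ref{lem:key} gives $\Theta_P(w)=S(w)=w$.
For any fixpoint $x$ of $\Theta_P$, the same lemma gives $S(x)\leq\Theta_P(x)=x$, so $w\leq x$ by~\eqref{eq:tarski}.
Hence $w$ is the least fixpoint of $\Theta_P$.\qed
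\end{proof}

There is a reason to compare the inner fixpoints directly: the iterations leading to them need not agree.

\begin{example}
For $P=\{p\gets,\ q\gets p\land\naf r\}$, one application of $\Theta_P$ to $(\emptyset,\emptyset)$ gives $\sigma=\{p\}$ and $\delta=\overline{\{p,q\}}$.
Iterating $F(\cdot,\delta)$ then produces $\emptyset,\{p\},\{p,q\}$, while iterating $\Phi_{\sigma,\delta}$ produces $\emptyset,\{p,q\}$.
The sequences differ after one step, although both already contain $\sigma$.
An auxiliary lemma of KSHS~\cite[Section~5.1]{KSHS26} asserts equality at such stages; our proof does not need that assertion.
\end{example}

\subsection{Sakama and Inoue's Stable Models~\cite{SI95}}
\label{sec:si}

The \emph{reduct} $P^I$ has a rule $\ell\gets\B^+$ for each $\ell\gets\B\in P$ with $\B^-\cap\zeta(I)=\emptyset$.
An interpretation $I$ is a \emph{stable model} of $P$ iff $\zeta(I)$ is the least set of literals closed under the rules of $P^I$.
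Here the argument of KSHS~\cite[Theorem~2]{KSHS26} is already short, and we include it for completeness.

\begin{theorem}
An interpretation $I$ is a stable model of an extended LP $P$ iff $(I,I)$ is a stable fixpoint of $\T_P$.
\end{theorem}
\begin{proof}
The sets closed under $P^I$ are the pre-fixpoints of $F(\cdot,\overline{\zeta(I)})$.
By~\eqref{eq:tarski} and~\eqref{eq:translate}, the least of them is $\zeta(\lfp(\T_P(\cdot,I)_1))$.\qed
\end{proof}

\section{Reconstructions: Extended Fuzzy Logic Programs}
\label{sec:fuzzy}

Theorems~3 and~4 of KSHS~\cite{KSHS26} do not hold with the definitions printed there.
For each, we give a counterexample and prove an amended statement.
The encodings are theirs apart from the changes we point out, and so is the idea of matching the approximator with the operator of the reduct.

\subsection{Saad's Stable Models~\cite{Saad09}}

Let $V=[0,1]$, with $\dot{\naf}x=1-x$ and with $\land$ read as minimum.
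A \emph{Saad program} $Q$ is a finite set of rules
\[
  \ann{\ell_0}{c_0}\gets\ann{\ell_1}{c_1},\dots,\ann{\ell_m}{c_m},\naf\ann{\ell_{m+1}}{c_{m+1}},\dots,\naf\ann{\ell_n}{c_n}.
\]
It is interpreted by partial functions $G$ from $\Lit$ to $[0,1]$, ordered pointwise with ``undefined'' below $0$.
Such a $G$ \emph{satisfies} $\ann{\ell}{c}$ iff $G(\ell)$ is defined and at least $c$.
The rule above \emph{fires} under $(H,G)$ iff $H$ satisfies all $\ann{\ell_i}{c_i}$ with $1\leq i\leq m$ and $G$ satisfies none with $i>m$.
The operator $O_G$ of the reduct lets $O_G(H)(\ell)$ be the largest $c$ such that a rule with head $\ann{\ell}{c}$ fires under $(H,G)$, and leaves it undefined if there is none.
Then $G$ is a \emph{fuzzy stable model} iff $G=\lfp(O_G)$.
Like KSHS, we use this fixpoint characterization without Saad's subsequent replacement of inconsistent models.

KSHS record definedness in fresh atoms $d_\ell$.
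They encode $G$ by $I_G$, where $I_G[\ell]:=G(\ell)$ and $I_G[d_\ell]:=1$ whenever $G(\ell)$ is defined, and all other literals have value $0$.
However, their translation has a rule for $d_\ell$ only if $\ell$ occurs both with annotation $0$ and with a positive annotation.

\begin{example}
The program $\{\ann{p}{0}\gets,\ \ann{q}{1}\gets\ann{p}{0}\}$ has the fuzzy stable model $\{p\mapsto0,q\mapsto1\}$.
Its KSHS translation is $\{p\gets0,\ q\gets1\land d_p\}$.
As there is no rule for $d_p$, every stable fixpoint gives $q$ the value $0$.
\end{example}

We instead derive $d_\ell$ whenever a rule for $\ell$ fires.
Let $\trianglerighteq_c$ and $\vartriangleright_c$ be the monotone $\{0,1\}$-valued connectives that test $x\geq c$ and $x>c$.
For $c>0$, translate the body elements $\ann{\ell}{c}$ and $\naf\ann{\ell}{c}$ to $\mathord{\trianglerighteq_c}(\ell)$ and $\mathord{\vartriangleright_{1-c}}(\naf\ell)$.\footnote{KSHS write $\naf\mathord{\trianglerighteq_c}(\ell)$ for the latter. Our form keeps $\naf$ directly in front of a literal, as the syntax requires.}
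For $c=0$, translate them to $d_\ell$ and $\naf d_\ell$.
For each rule of $Q$, let $\mathcal{C}$ be the conjunction of its translated body elements, and put the two rules $\ell_0\gets c_0\land\mathcal{C}$ and $d_{\ell_0}\gets\mathcal{C}$ into $Q'$.

\begin{theorem}
Let $Q$ be a Saad program with amended translation $Q'$.
Then $G$ is a fuzzy stable model of $Q$ iff $(I_G,I_G)$ is a stable fixpoint of $\T_{Q'}$.
\end{theorem}
\begin{proof}
By construction, $\val{\mathcal{C}}{I_H,I_G}$ is $1$ if the rule fires under $(H,G)$, and $0$ otherwise.
Hence $\T_{Q'}(I_H,I_G)_1=I_{O_G(H)}$ for all $H$.
Since $I_\emptyset=\mathbf{0}$, the map $H\mapsto I_H$ takes the iterates of $O_G$ from $\emptyset$ to those of $\T_{Q'}(\cdot,I_G)_1$ from $\mathbf{0}$.
The former increase, and they become constant because $Q$ is finite.
So both sequences reach the respective least fixpoints, and $\lfp(\T_{Q'}(\cdot,I_G)_1)=I_{\lfp(O_G)}$.
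The claim follows as $H\mapsto I_H$ is injective.\qed
\end{proof}

\subsection{The Stable Models of Cornejo et al.~\cite{CLM20}}

Now $V$ is arbitrary, and a program $Q$ consists of rules $p\gets\B$ and \emph{constraints} $c\gets\B$, with $p$ an atom, $c$ a truth constant, and $\B$ free of $\neg$.
For $M,K\colon\Pi\to V$, the value $\val{\B}{M,K}$ is defined as before.
The models of the rules of the reduct with respect to $K$ are the pre-fixpoints of the operator $O_K$ given by
\[
  O_K(M)(p):=\bigvee\{\val{\B}{M,K}\mid p\gets\B\in Q\}.
\]
Thus $K$ is a \emph{stable model} of $Q$ iff $K=\lfp(O_K)$ and $\val{\B}{K,K}\leq c$ for every constraint $c\gets\B$.

KSHS take $\dot{\neg}$ to be an involution.
They obtain $P_Q$ from $Q$ by replacing each constraint $r=c\gets\B$ with $p_r\gets\B$ and $\neg p_r\gets\dot{\neg}c$, where $p_r$ is fresh.
They then lift $K$ to the interpretation $p\mapsto(K(p),\dot{\neg}K(p))$.

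\begin{example}
The program $\{p\gets p\}$ has the stable model $p\mapsto0$, which is lifted to $p\mapsto(0,1)$.
This gives no stable fixpoint, since no rule has head $\neg p$.
\end{example}

We keep $P_Q$ but lift $K$ to $J_K$, where $J_K(p):=(K(p),0)$ for $p\in\Pi$ and $J_K(p_r):=(\val{\B}{K,K},\dot{\neg}c)$ for $r=c\gets\B$.
We also include the consistency requirement, which KSHS describe in their text but omit from their statement.

\begin{theorem}
Let $Q$ be as above and $\dot{\neg}$ an involution.
Then $K$ is a stable model of $Q$ iff $J_K$ is consistent and $(J_K,J_K)$ is a stable fixpoint of $\T_{P_Q}$.
\end{theorem}
\begin{proof}
No body in $P_Q$ contains a negative literal or a fresh atom.
So the fixpoints of $\T_{P_Q}(\cdot,J_K)_1$ are exactly the interpretations
\[
  p\mapsto(M(p),0),\qquad p_r\mapsto(\val{\B}{M,K},\dot{\neg}c)
\]
with $M$ a fixpoint of $O_K$.
They depend monotonically on $M$, so the least one has $M=\lfp(O_K)$.
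It equals $J_K$ iff $K=\lfp(O_K)$.
Finally, consistency of $J_K$ always holds at $p\in\Pi$, and at $p_r$ it says $\val{\B}{K,K}\leq\dot{\neg}\dot{\neg}c=c$.\qed
\end{proof}

\section{New Contributions Based on the Proof}
\label{sec:new}

Although Theorem~\ref{thm:main} did not need it, Lemma~\ref{lem:key} also yields the agreement of the \emph{outer} iterations stated by KSHS.
As usual, iterates at limit ordinals are least upper bounds.

\begin{corollary}
For every extended LP $P$ and ordinal $i$, we have $\zeta_2((\Tst)^i(\mathbf{0},\mathbf{1}))=\Theta_P^i(\emptyset,\emptyset)$.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:translate}, the left-hand side is $x_i:=S^i(\emptyset,\emptyset)$.
The iterates of a monotone operator from the least element increase, so $x_i\leq S(x_i)$.
Lemma~\ref{lem:key} gives $x_{i+1}=\Theta_P(x_i)$, so the $x_i$ also satisfy the recursion defining the iterates of $\Theta_P$.\qed
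\end{proof}

Moreover, Sakama's construction carries over to the fuzzy case, with no assumption of distributivity, continuity, or involutive negation.

\begin{proposition}
For every extended fuzzy program $P$ over a complete lattice, $\lfp(\Tst)$ is the $\leq_p$-least fixpoint of the operator that maps $(L,U)$ to
\[
  \Bigl(L\sqcup\lfp\bigl(I\mapsto\T_P(L\sqcup I,U)_1\bigr),\ \ U\sqcap\lfp\bigl(I\mapsto\T_P(U\sqcap I,L)_1\bigr)\Bigr).
\]
\end{proposition}
\begin{proof}
Lemma~\ref{lem:key} and the derivation of $\lfp(S)=\lfp(\Theta_P)$ from it apply verbatim to any complete lattices $X,Y$ and monotone maps $F\colon X\times Y\to X$ and $D\colon X\times Y\to Y$, with $\cup$ read as least upper bound.
Take $X=(\Int,\leq_t)$ and $Y=(\Int,\geq_t)$, with $F(L,U)=\T_P(L,U)_1$ and $D(L,U)=\T_P(U,L)_1$.
In $Y$, the least upper bound is $\sqcap$ and greatest fixpoints are $\leq_t$-least fixpoints.
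So $S$ becomes $\Tst$, and $\Theta_P$ becomes the displayed operator.\qed
\end{proof}

\section{Discussion}

The approximator, the maps $\zeta$ and $\zeta_2$, and the statement of Theorem~\ref{thm:main} are due to KSHS~\cite{KSHS26}.
The underlying equivalence is older.
If each $\neg p$ is read as a fresh atom, then $(F,D)$ is Fitting's operator~\cite{Fit85} and $\Theta_P$ is Przymusinski's~\cite{Prz89}.
Theorem~\ref{thm:main} then amounts to the classical fact that the well-founded model is the least three-valued stable model~\cite{Prz90}, or the alternating fixpoint~\cite{VG93}.
Citing that fact would merely move the work elsewhere, and we have not used it.

Several authors prove related equivalences by analysing sequences.
Hitzler and Wendt~\cite{HW05} use level mappings.
Loyer and Straccia~\cite{LS06} generalize unfounded sets to bilattices and argue by transfinite induction.
Denecker and Vennekens~\cite{DV07} show that all terminal well-founded inductions converge to the well-founded fixpoint.
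Kettmann, Heyninck, and Strass~\cite{KHS25} reconstruct a fuzzy well-founded semantics by exhibiting a terminal monotone induction of the stable approximator.
In our proof, Lemma~\ref{lem:key}, a statement about a single pair, replaces this kind of analysis.
Its tools are standard: bounding a least fixpoint by a pre-fixpoint is often called Park induction, and the hypothesis $\sigma\subseteq\sigma'$ is a form of the \emph{prudence} condition of Denecker, Marek, and Truszczy\'nski~\cite{DMT04}.

We have considered only single-literal heads.
Whether a similar comparison is available for disjunctive programs, where the operators become non-deterministic, is left for future work.

\end{document}
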